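# SHARP STABILITY OF SYMMETRIC DUALITY IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weir's strong duality theorem for symmetric multiobjective fractional programs is extended to approximate solutions. For convex-concave data with Lipschitz gradients, under a boundedness condition on one level set, a nonnegative $\varepsilon$-properly efficient primal solution yields a point which satisfies the constraints of both programs, and has the same value, up to an error $O(\varepsilon^{1/2^{r+1}})$. Here $r$ is the rank of the gradients that Weir assumes independent. This exponent is best possible for every $r$, in an estimate uniform over the data. It improves to $1/2$ under a quantitative form of either one of Weir's two nondegeneracy hypotheses.

*Mathematics subject classification*: 90C29, 90C31, 90C32, 90C46.

## 1. Introduction

Symmetric duality for nonlinear programs goes back to Dorn [6] and to Dantzig, Eisenberg and Cottle [4]. The pair of programs introduced by Mond and Weir [13] was carried over to a single ratio by Chandra, Craven and Mond [2], to several objectives by Weir and Mond [16], and to several ratios by Weir [15]. Weir proved that a properly efficient primal solution also solves the dual with the same weights, provided that a Hessian matrix is definite and a set of gradients is linearly independent. Later work treats nondifferentiable and higher order pairs; see Yang, Wang and Deng [17] and Chen [3]. These theorems concern exact solutions.

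For ordinary multiobjective programs there are $\varepsilon$-duality theorems [11] and approximate Kuhn-Tucker conditions [10], and Ekeland's principle [7] suggests an error of order $\sqrt\varepsilon$. For a symmetric pair one must still pass from multipliers to a dual feasible point, and this is the step that uses Weir's two hypotheses. We know of no earlier error estimate for it.

This paper gives such an estimate. We assume Lipschitz gradients and a boundedness condition on one level set, but neither a definite Hessian nor independence. At a nonnegative $\varepsilon$-properly efficient solution, strong duality then holds, possibly with new weights and a new second variable, up to an error $C\varepsilon^{1/2^{r+1}}$, where $r$ is the rank of the gradient set. The constant does not depend on the number of variables or on how nearly dependent the gradients are. Either of Weir's hypotheses, in quantitative form, gives $C\sqrt\varepsilon$. Examples show that in general the exponent does halve with each unit of rank. Weir's theorem, for twice continuously differentiable data, is recovered at $\varepsilon=0$.

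The proof uses Dinkelbach's parametrization [5], the variational inequality of Hartman and Stampacchia [9], and the device of Arrow and Debreu [1] of letting an extra player choose the multipliers. Exponents of the form $2^{-d}$ also occur, for a different problem, in Sturm's error bounds [14].

## 2. Notation and preliminaries

The inequalities $x\geqq y$ and $x>y$ between vectors are componentwise, as are $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_i$ for the unit vectors, and $e=(1,\dots,1)^t$. A *weight* is a vector $\omega>0$ in $\mathbb R^k$ with $\omega^te=1$.

Let $\varepsilon\ge0$ and $M>0$. A feasible point of a vector minimization problem, with value $q_0$, is *$\varepsilon$-properly efficient with constant $M$* if, for every feasible value $q$, the vector $\Delta=q-q_0+\varepsilon e$ satisfies

$$\Delta_i+M\max_j\Delta_j\ge0,\qquad i=1,\dots,k.\tag{1}$$

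For $\varepsilon=0$ this is Geoffrion's proper efficiency [8]; for $\varepsilon>0$ see [10, 12].

We use the following consequence of Brouwer's theorem [9]. If $Y\subset\mathbb R^d$ is nonempty, compact and convex and $\Phi:Y\to\mathbb R^d$ is continuous, then some $p\in Y$ satisfies

$$\Phi(p)^t(p'-p)\le0\quad\text{for all }p'\in Y.\tag{2}$$

## 3. Duality

Let $n_i,d_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $i=1,\dots,k$, be continuously differentiable. For $x\geqq0$ and $y\geqq0$ we assume that $n_i(\cdot,y)$ and $d_i(x,\cdot)$ are convex, that $n_i(x,\cdot)$ and $d_i(\cdot,y)$ are concave, and that $d_i(x,y)>0$. Put $f_i=n_i/d_i$, and let $A$ and $G$ be the matrices with columns

$$A_i=\nabla_xn_i-f_i\nabla_xd_i,\qquad G_i=\nabla_yn_i-f_i\nabla_yd_i.$$

The programs for which the theorems of [15] are stated are the following.

**Primal (FP)**: minimize $f(x,y)$ subject to

$$G(x,y)\omega\leqq0,\qquad y^tG(x,y)\omega\ge0,\qquad\omega>0,\ \omega^te=1,\ x\geqq0.$$

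**Dual (FD)**: maximize $f(u,v)$ subject to

$$A(u,v)\omega\geqq0,\qquad u^tA(u,v)\omega\le0,\qquad\omega>0,\ \omega^te=1,\ v\geqq0.$$

Only points at which all $n_i$ and $d_i$ are positive are admitted as feasible. With $\gamma=G(x,y)\omega$ and $\xi=A(x,y)\omega$, the violations of the gradient constraints are

$$V_P(x,y,\omega)=|\gamma^+|+(y^t\gamma)^-,\qquad V_D(x,y,\omega)=|\xi^-|+(x^t\xi)^+.$$

Weir's weak duality argument tolerates such violations.

**THEOREM 1** (weak duality). *Let $(u,v,\omega)$ be feasible for* (FD), *with value $p$. Let $x\geqq0$, let all $d_i(x,y)$ be positive, and let $q=f(x,y)\geqq0$. Then*

$$\sum_{i=1}^k\omega_id_i(x,v)(p_i-q_i)\le V_P(x,y,\omega)\max(1,|v|).$$

**PROOF.** Convexity in the first variable gives

$$\sum_i\omega_i(n_i-p_id_i)(x,v)\ge(x-u)^tA(u,v)\omega\ge0.\tag{3}$$

Concavity in the second gives

$$\sum_i\omega_i(n_i-q_id_i)(x,v)\le(v-y)^t\gamma\le|v||\gamma^+|+(y^t\gamma)^-.$$

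Subtraction completes the proof. ∎

Now fix a feasible point $(x_0,y_0,\omega_0)$ of (FP), and put

$$q_0=f(x_0,y_0),\qquad G_0=G(x_0,y_0),\qquad\gamma_0=G_0\omega_0,\qquad F_i=n_i-q_{0i}d_i,$$

$$R(y)=G_0^t(y-y_0)-F(x_0,y),\qquad S(y)=e^tR(y).$$

Each $R_i$ is convex and nonnegative, and vanishes with its gradient at $y_0$. For $v\geqq0$ and a weight $\omega$, the error in strong duality is

$$E(v,\omega)=|f(x_0,v)-q_0|+V_P(x_0,v,\omega)+V_D(x_0,v,\omega).$$

It vanishes exactly when $(x_0,v,\omega)$ is feasible for both programs with value $q_0$. By Theorem 1 that point is then efficient for (FD) with $\omega$ fixed. When $E$ is small, Theorem 1 bounds the weighted improvement that any dual feasible point with weight $\omega$ can make on it.

The size of the data is measured by numbers $B\ge1$ and $\rho\in[1/B,B]$ with the following properties.

**(H1)** $|x_0|,|y_0|\le B$, $\ |y_0^-|\le\rho$, $\ \omega_0\geqq e/B$ and $q_0\geqq e/B$.

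**(H2)** On $U=\{(x,y):x\geqq0,\ |x-x_0|\le1/B,\ |y-y_0|\le3\rho\}$ we have $|n_i|\le B$ and $1/B\le d_i\le B$, and the gradients of $n_i$ and $d_i$ have norm and Lipschitz constant at most $B$.

**(H3)** $|f(x_0,v)-q_0|\ge1/B$ whenever $v\geqq0$ and $\rho\le|v-y_0|\le3\rho$.

Condition (H3) is a quantitative form of the boundedness of the level set $\{v\geqq0:f(x_0,v)=q_0\}$.

**THEOREM 2** (stable strong duality). *Let $(x_0,y_0,\omega_0)$ be $\varepsilon$-properly efficient for* (FP) *with constant $M\le B$, let* (H1)–(H3) *hold, and let $r$ be the rank of $G_0$. Then there are $v\geqq0$ with $|v-y_0|\le\rho$ and a weight $\omega\geqq e/(2kB^3)$ such that*

$$E(v,\omega)+\operatorname{dist}(G_0\omega,\mathbb R_+\gamma_0)\le C(\varepsilon^\theta+|y_0^-|),\qquad\theta=2^{-r-1},\tag{4}$$

*where $C$ depends only on $B$ and $k$. One may take $\theta=1/2$ if either*

(a) *every nonzero singular value of $G_0$ is at least $1/B$, or*

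(b) *$S(y)\ge|y-y_0|^2/B$ for $|y-y_0|\le3\rho$.*

Conditions (a) and (b) correspond respectively to Weir's independence and Hessian hypotheses. In the proof, the large singular directions of $G_0$ are controlled by changing the weights, and the small ones are neglected. The next lemma does this when a gap separates the two groups.

**LEMMA.** *There are $K\ge1$, $\delta_0\in(0,1]$ and $C_0$, depending only on $B$ and $k$, with the following property. Under the hypotheses of Theorem 2, let $\delta,g>0$ satisfy $|y_0^-|\le\delta\le\delta_0$ and $\varepsilon\le g\le\delta^2$. Suppose that either*

(I) *$G_0$ has no singular value in the open interval $(g,\,K(\sqrt g+g/\delta^2))$, or*

(II) *condition* (b) *holds and $G_0$ has no singular value in $(\sqrt g,\,K\sqrt g)$.*

*Then there are $v$ and $\omega$ as in Theorem 2 for which the left side of* (4) *is at most $C_0\delta$.*

**PROOF.** Let $\kappa=g/\delta^2$ in case (I) and $\kappa=0$ in case (II). Put

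$$\tau=g/\delta,\qquad\sigma=K(\sqrt g+\kappa),\qquad\lambda=1/(2kB^3),$$

so that $\kappa\delta\le\tau\le\sqrt g\le\delta$. We shall choose a large number $N\ge1$, then a large $K$, then a small $\delta_0\le1/N$. The letters $c,c_1,c_2$ denote constants which depend on $B$ and $k$ but not on these three choices; $c$ may change from line to line.

On $U$ the functions $f$, $A$, $G$ and $\nabla F_i$ have bounds and Lipschitz constants at most $c$, and

$$A_i=\nabla_xF_i-(F_i/d_i)\nabla_xd_i,\qquad G_i=\nabla_yF_i-(F_i/d_i)\nabla_yd_i.\tag{5}$$

*Step 1: removal of the small singular values.* Let $Q$ be the orthogonal projection of $\mathbb R^k$ onto the span of the right singular vectors of $G_0$ with singular values at least $\sigma$. If $|Q\omega_0|\le1/(2B)$, put $\tilde G=G_0Q$ and $\bar\omega=(I-Q)\omega_0$. Otherwise put

$$\tilde G=G_0Q+\frac{G_0(I-Q)\omega_0\,(Q\omega_0)^t}{|Q\omega_0|^2},\qquad\bar\omega=\omega_0.$$

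In both cases $\bar\omega\geqq e/(2B)$ and $|\bar\omega|\le1$, and $\bar\gamma=\tilde G\bar\omega$ is either $0$ or $\gamma_0$. The ranges of $G_0Q$ and $G_0(I-Q)$ are orthogonal, so

$$\tilde G=\tilde GQ,\qquad|\tilde G\mu|\ge\sigma|\mu|\quad(\mu\in\operatorname{ran}Q).\tag{6}$$

Moreover $\|\tilde G-G_0\|\le(1+2B)\|G_0(I-Q)\|$. This is at most $cg$ in case (I) and at most $c\sqrt g$ in case (II).

Let $L=\ker\tilde G^t$, and let $P$ be the orthogonal projection onto $L^\perp=\operatorname{ran}\tilde G$. The set

$$Z=\{z\in y_0+L:\ |z-y_0|\le2\rho,\ S(z)\le2Ng\}$$

is compact and convex and contains $y_0$. For $z\in Z$ we have

$$\bar\gamma\leqq0,\qquad z^t\bar\gamma=y_0^t\bar\gamma\ge0.\tag{7}$$

Also $G_0^t(z-y_0)=(G_0-\tilde G)^t(z-y_0)$, and in case (II) we have $|z-y_0|\le\sqrt{2BNg}$. Hence in both cases

$$|G_0^t(z-y_0)|\le c\sqrt N\,g,\qquad|F(x_0,z)|\le cNg.\tag{8}$$

Let $\ell=B+B^3$, which is a Lipschitz constant for $\nabla R_i$ on the ball of radius $3\rho$ about $y_0$. Since $|\nabla R_i(z)|\le2\ell\rho$, the point $z-\nabla R_i(z)/(2\ell)$ lies in that ball. Nonnegativity of $R_i$ there gives $|\nabla R_i(z)|^2\le8\ell R_i(z)/3$. Together with (5) and (8), this yields

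$$\|G(x_0,z)-G_0\|\le cN\sqrt g\qquad(z\in Z).\tag{9}$$

*Step 2: trial points.* Define the compact convex sets

$$X=\{p-sx_0:p\geqq0,\ |p|\le1,\ 0\le s\le1\},\qquad W=\{w\in\mathbb R^m:|w|\le1,\ w^t\bar\gamma\ge0\}.$$

For all vectors $\xi$ and $\gamma$,

$$\min_{h\in X}h^t\xi=-|\xi^-|-(x_0^t\xi)^+,\qquad\min_{w\in W}w^t\gamma=-\operatorname{dist}(\gamma,\mathbb R_+\bar\gamma).\tag{10}$$

For $(z,h,w)\in Z\times X\times W$ put

$$\chi=\min\Big(1,\,2-\frac{S(z)}{Ng}\Big),\quad x=x_0+\chi\tau h,\quad y=z+\chi\tau w,\quad\pi=\frac{y^-}{\max(\delta,|y^-|)}.$$

Then $0\le\chi\le1$ and $x\geqq0$. For small $\delta_0$ we have $(x,y)\in U$, and by (8) and (H1) both $f(x_0,z)$ and $f(x,y)$ are positive. Furthermore

$$\pi\geqq0,\qquad|\pi|\le1,\qquad y^t\pi\le\min(0,\,\delta-|y^-|).\tag{11}$$

We choose $\hat\omega=\bar\omega+\mu$, with $\mu\in\operatorname{ran}Q$, so that

$$\Gamma=G(x,y)\hat\omega-\bar\gamma+\chi\kappa\pi$$

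lies in $L$. With $\Xi=G(x,y)-\tilde G$, this requirement reads

$$(\tilde G+P\Xi)\mu=-P(\Xi\bar\omega+\chi\kappa\pi).$$

By (9), $\|\Xi\|\le cN\sqrt g$, which is at most $\sigma/2$ for large $K$. By (6), the map $\tilde G+P\Xi$ from $\operatorname{ran}Q$ to $\operatorname{ran}\tilde G$ is then invertible, with inverse of norm at most $2/\sigma$. So $\mu$ is uniquely determined, depends continuously on $(z,h,w)$, and satisfies $|\mu|\le cN/K$. (If $Q=0$, then $\mu=0$.) Take $K$ so large that $|\mu|\le1/(4B)$. Then

$$\hat\omega\geqq e/(4B),\qquad|\hat\omega|\le2.\tag{12}$$

*Step 3: an equilibrium.* Let $\Lambda=\{\omega:\omega\geqq\lambda e,\ \omega^te=1\}$. Apply (2) on $Z\times X\times W\times\Lambda$ to

$$\Phi(z,h,w,\omega)=\big(\Gamma,\ -A(x_0,z)\omega,\ -G(x_0,z)\omega,\ F(x,y)\big).$$

We obtain a point $(z,h,w,\omega)$, fixed from now on, at which

$$\Gamma^t(z'-z)\le0\quad\text{for all }z'\in Z.\tag{13}$$

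At this point $h$ and $w$ attain the minima (10) for $\xi=A(x_0,z)\omega$ and $\gamma=G(x_0,z)\omega$, and $\omega$ maximizes $\omega^tF(x,y)$ over $\Lambda$.

*Step 4: the trial point is feasible.* The function $n_i(x_0,\cdot)-f_i(x_0,z)d_i(x_0,\cdot)$ is concave, vanishes at $z$, and has gradient $G_i(x_0,z)$ there. Evaluating it at $y_0$ and using (8), we find

$$(z-y_0)^tG_i(x_0,z)\le\frac{d_i(x_0,y_0)}{d_i(x_0,z)}F_i(x_0,z)\le c\sqrt N\,g-\frac{R_i(z)}{B^2}.$$

We also have $\|G(x,y)-G(x_0,z)\|\le c\chi\tau$ and $(z-y_0)^t\bar\gamma=0$. By (11) and $|y_0^-|\le\delta$,

$$(z-y_0)^t\pi=y^t\pi-\chi\tau w^t\pi-y_0^t\pi\le3\delta-|y^-|.$$

Taking $z'=y_0$ in (13) gives $(z-y_0)^t\Gamma\ge0$. Inserting these estimates and (12), we obtain

$$\frac{S(z)}{4B^3}+\chi\kappa|y^-|\le c_1\sqrt N\,g+c_1\chi\tau.\tag{14}$$

Require $\sqrt N>4B^3c_1$. If $\chi<1$, then $S(z)>Ng$, and (14) gives $\chi\kappa|y^-|<c_1\chi\tau$. In particular $\chi\ne0$, so $S(z)<2Ng$.

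In case (I) it follows that $|y^-|\le c_1\delta$ when $\chi<1$. When $\chi=1$, (14) gives $|y^-|\le c_1(\sqrt N\delta^2+\delta)\le2c_1\delta$. In case (II) we use instead $|z^-|\le|y_0^-|+\sqrt{2BNg}$. Thus in both cases $v=z^+$ satisfies

$$|v-z|\le c\sqrt N\,\delta,\qquad|f(x_0,v)-q_0|\le cN\delta.\tag{15}$$

Here we take $\delta_0$ so small that the first bound is at most $\rho$; then $(x_0,v)\in U$, and the second bound follows from (8). We also make the second bound less than $1/B$. Then (H3) forces $|v-y_0|<\rho$, whence $|z-y_0|<2\rho$.

So $z$ is interior to $Z$ relative to $y_0+L$. Since $\Gamma\in L$, (13) gives $\Gamma=0$. By (7), (11) and the definition of $W$,

$$G(x,y)\hat\omega=\bar\gamma-\chi\kappa\pi\leqq0,\qquad y^tG(x,y)\hat\omega=z^t\bar\gamma+\chi\tau w^t\bar\gamma-\chi\kappa y^t\pi\ge0.$$

Hence $(x,y,\hat\omega/e^t\hat\omega)$ is feasible for (FP).

*Step 5: use of efficiency.* Apply (1) to this point, and average over $i$. If the maximum in (1) occurs at $j$, the weight $a=(e/k+Me_j)/(1+M)$ satisfies

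$$\sum_ia_i\frac{F_i(x,y)}{d_i(x,y)}\ge-\varepsilon.$$

The numbers $a_i/d_i(x,y)$ are at least $1/(2kB^2)$, and their sum lies in $[1/B,B]$. After normalization they therefore form an element of $\Lambda$. By the choice of $\omega$,

$$\omega^tF(x,y)\ge-B\varepsilon\ge-Bg.$$

On the other hand, Taylor's formula with (5) and (8) gives

$$\big|F(x,y)-F(x_0,z)-\chi\tau\big(A(x_0,z)^th+G(x_0,z)^tw\big)\big|\le c(\tau^2+\tau Ng)\le cg,$$

and (8) gives $\omega^tF(x_0,z)\le c\sqrt N\,g-\lambda S(z)$. In view of (10),

$$\lambda S(z)+\chi\tau\Big\{V_D(x_0,z,\omega)+\operatorname{dist}\big(G(x_0,z)\omega,\mathbb R_+\bar\gamma\big)\Big\}\le c_2\sqrt N\,g.\tag{16}$$

The second and last requirement on $N$ is $\sqrt N\ge c_2/\lambda$. Then $S(z)\le Ng$, so $\chi=1$, and the expression in braces is at most $c_2\sqrt N\,\delta$.

By (7), $V_P(x_0,z,\omega)$ is at most $1+|z|$ times the distance in (16). Since $\mathbb R_+\bar\gamma\subset\mathbb R_+\gamma_0$, (9) gives $\operatorname{dist}(G_0\omega,\mathbb R_+\gamma_0)\le cN\delta$. Finally, by (15), replacing $z$ by $v$ changes $V_P$ and $V_D$ by at most $c\sqrt N\,\delta$. With the second bound in (15), this proves the lemma. ∎

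**PROOF OF THEOREM 2.** We may suppose $\varepsilon>0$. Indeed, (1) persists when $\varepsilon$ increases, and $(v,\omega)$ ranges over a compact set, so the case $\varepsilon=0$ follows by taking a limit.

In each case below, $\delta$ is at most a constant times $\varepsilon^\theta+|y_0^-|$. If $\delta>\delta_0$, then $v=y_0^+$ and $\omega=\omega_0$ satisfy (4) with a suitable $C$, by (H1) and (H2). So we may assume $\delta\le\delta_0$.

For the general assertion put

$$\delta=|y_0^-|+2K\varepsilon^{2^{-r-1}},\qquad g_j=4K^2\Big(\frac{\delta}{2K}\Big)^{2^{j+1}},\quad j=0,\dots,r.$$

Then $\delta^2=g_0>g_1>\dots>g_r\ge\varepsilon$. For $j\ge1$ we have $g_j\le\delta^4$, and hence

$$K(\sqrt{g_j}+g_j/\delta^2)\le2K\sqrt{g_j}=g_{j-1}.$$

The $r+1$ intervals $(g_0,\infty),(g_1,g_0),\dots,(g_r,g_{r-1})$ are disjoint, while $G_0$ has only $r$ nonzero singular values. One interval therefore contains none, and (I) holds with $g$ equal to its left endpoint.

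Under (a), take $\delta=|y_0^-|+2KB\sqrt\varepsilon$ and $g=\delta^2/(2KB)^2$. Then $K(\sqrt g+g/\delta^2)<1/B$, so (I) holds.

Under (b), consider the $r+1$ numbers $\delta=K^j(|y_0^-|+\sqrt\varepsilon)$, $j=0,\dots,r$. For one of them the interval $(\delta,K\delta)$ contains no singular value, and (II) holds with $g=\delta^2$. ∎

## 4. Sharpness

**THEOREM 3.** *Let $r\ge0$, $n=1$ and $m=k=r+1$. There are constants $B$, $\rho$ and $c_r>0$, and programs with $d_i=1$ satisfying the hypotheses of Theorem 2 for arbitrarily small $\varepsilon>0$, in which $y_0>0$, $G_0$ has rank $r$, and*

$$E(v,\omega)\ge c_r\,\varepsilon^{2^{-r-1}}$$

*for every $v\geqq0$ and every weight $\omega$.*

**PROOF.** For $r=0$ take $n_1=1+(x-\delta)^2/2-(y-1)^2/2$ with $0<\delta\le1$, and $(x_0,y_0)=(0,1)$. Feasibility forces $y=1$, so we may take $\varepsilon=\delta^2/2$, while $V_D(0,v,1)=\delta$ for all $v$. This example also satisfies (a) and (b), so the exponent $1/2$ cannot be improved under those conditions.

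Let $r\ge1$. Put $\nu=4^{-2^{r+1}}$, $\beta=\nu/192$ and $\omega_0=(\beta,\dots,\beta,1-r\beta)^t$; note that $r\beta\le1/2$. For a positive integer $l$ let $\delta=\nu^l$ and $J=2^{r+1}l-1$. Divide the integers $2l,\dots,J$ into the blocks

$$I_i=\{j:2^il\le j<2^{i+1}l\},\qquad i=1,\dots,r.$$

Define

$$a_j=2^{j-2l}\delta,\qquad\alpha=\sum_{j=2l}^Ja_j,\qquad\sigma_i=\frac{\nu^{2^il}}{\beta},\qquad p_j=\nu^{j-2^il}e_i+\frac{a_j}{\alpha}e_k\quad(j\in I_i).$$

Then $\alpha\le2^{J+1}\delta=\sqrt\delta$ and $\sigma_i<1$. The polytope $T=\{\sum_js_jp_j:0\le s_j\le1\}$ lies in $[0,2]^r\times[0,1]$.

Given $y$, write $\eta=y-e=b+\zeta$, where $b=\sum s_jp_j$ is the point of $T$ nearest to $\eta$. Put $z_i=\sigma_i\eta_i$ for $i\le r$ and $z_k=0$, and define

$$\psi=\tfrac12x^2-\delta x-\alpha x(1-\eta_k)-\tfrac12|\zeta|^2,\qquad n_i=1+\psi+z_i-\omega_0^tz.$$

The function $|\zeta|^2/2$ is convex in $y$, and its gradient $\zeta$ has Lipschitz constant $1$. So the $n_i$ are convex-concave. The point $(x_0,y_0,\omega_0)=(0,e,\omega_0)$ is feasible, with $q_0=e$, and the columns of $G_0$ span the same space as $e_1,\dots,e_r$. Moreover

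$$|f(0,y)-q_0|\ge|\omega_0^t(f(0,y)-q_0)|=|\zeta|^2/2.\tag{17}$$

Thus (H1)–(H3) hold with $\rho=2\sqrt k+1$ and with $B$ independent of $l$.

At $x=0$ we have $A\omega=-\delta-\alpha(1-\eta_k)\le-\delta+\sqrt\delta\,|\zeta|$ for every weight $\omega$. With (17), taken at $y=v$, this gives

$$E(v,\omega)\ge|\zeta|^2/2+\delta-\sqrt\delta\,|\zeta|\ge\delta/2.$$

It therefore suffices to prove (1) with

$$\varepsilon=6\nu^J=6\nu^{-1}\delta^{2^{r+1}},\qquad M=3+4/\beta.$$

Let $(x,y,\omega)$ be feasible for (FP), and put $\mu_i=\omega_i-\beta>-\beta$ for $i\le r$. The components of $G\omega$ are $\mu_i\sigma_i-\zeta_i$ for $i\le r$, and $\alpha x-\zeta_k$. So $G\omega\leqq0$ implies $\zeta>-e$, and hence $y>0$. The second constraint now forces $G\omega=0$. Consequently $\zeta_i=\mu_i\sigma_i$, $\zeta_k=\alpha x$, and

$$z_i=\sum_{j\in I_i}\frac{s_j\nu^j}{\beta}+\mu_i\sigma_i^2,\qquad\psi\ge\tfrac12x^2-\delta x-\sum_j(1-s_j)xa_j-\tfrac12\sum_{i\le r}\mu_i^2\sigma_i^2.\tag{18}$$

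The point $b$ maximizes $\zeta^tb'$ over $b'\in T$, and $\zeta^tp_j=\mu_i\nu^j/\beta+xa_j$ for $j\in I_i$. Writing $m_j=\min(xa_j,\nu^j)$ and recalling that $\mu_i>-\beta$, we obtain

$$s_j<1\ \Rightarrow\ xa_j<\nu^j,\qquad\qquad s_j>0\ \Rightarrow\ \mu_i\nu^j/\beta\ge-m_j.\tag{19}$$

Let $\Theta=\sum m_j$ and $D=\max_{i\le k}z_i-\omega_0^tz\ge0$. By (18) and (19),

$$D\ge(\omega-\omega_0)^tz=\sum_{i\le r}\mu_iz_i\ge\sum_{i\le r}\mu_i^2\sigma_i^2-\Theta.$$

Also $\delta x-x^2/2\le m_{2l}\le\Theta$, and $\sum(1-s_j)xa_j\le\Theta$ by (19). Hence

$$\psi\ge-3\Theta-D/2.\tag{20}$$

If $xa_j<\nu^j$ for all $j$, then $\Theta\le2xa_J\le2\nu^J=\varepsilon/3$. Otherwise let $j$ be the least index with $xa_j\ge\nu^j$, say $j\in I_i$. Summing two geometric series gives $\Theta\le2\nu^{j-1}+2\nu^j\le4\nu^{j-1}$. By (19), $s_j=1$, so (18) gives

$$z_i\ge\frac{\nu^j-\nu^{2^{i+1}l}}{\beta}\ge\frac{\nu^j}{2\beta},\qquad D\ge(1-r\beta)z_i\ge48\nu^{j-1}\ge12\Theta.$$

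In either event (20) yields $\psi+\varepsilon\ge-3D/4$.

The numbers $z_i-\omega_0^tz$ have maximum $D$ and have mean zero with respect to $\omega_0\geqq\beta e$. Each is therefore at least $-D/\beta$. So $\Delta=f(x,y)-q_0+\varepsilon e$ satisfies $\max_i\Delta_i\ge D/4$ and $\min_i\Delta_i\ge-(3/4+1/\beta)D$. This proves (1). ∎

The term $|y_0^-|$ cannot be omitted from (4). Take $d_1=d_2=1$, $n_1=2+x+y-y^2/2$ and $n_2=2+x-y-y^2/2$. The primal feasible pairs are those with $x\ge0$ and $|y|<1$. For $0<s\le1/2$, the pair $(0,-s)$ with weight $((1-s)/2,(1+s)/2)^t$ is properly efficient with $M=7$. However, $|f(0,v)-q_0|\ge s$ for all $v\ge0$.

Nor can (H3) simply be dropped. For $k=1$, $d_1=1$ and $n_1=2-x+yx^2$, feasibility forces $x=0$. Thus $(0,0)$ is optimal, but $V_D(0,v,1)=1$ for all $v$.

## 5. Special cases

(i) Suppose that the data are twice continuously differentiable and that the hypotheses of [15, Theorem 2] hold. Thus $(x_0,y_0,\omega_0)$ is properly efficient, $G_0$ has rank $k$, and $H=\sum\omega_{0i}\nabla_{yy}F_i(x_0,y_0)$ is definite. By concavity $H$ is negative definite. As in the proof given there, the numbers $d_i(x_0,v)$ are taken to be bounded as $(u,v,\omega_0)$ ranges over the dual feasible points. We deduce Weir's conclusion.

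First, $y_0\geqq0$. A vector $(\eta,\mu)$ in the kernel of the derivative of $(y,\omega)\mapsto(f(x_0,y),G(x_0,y)\omega)$ at $(y_0,\omega_0)$ satisfies $G_0^t\eta=0$ and $H\eta+G_0\mu=0$. Then $\eta^tH\eta=0$, so $\eta=0$ and $\mu=0$. By the inverse function theorem, for small $s>0$ there is $(y,\omega)=(y_0,\omega_0)+O(s)$ with

$$f(x_0,y)=q_0-s^2e,\qquad G(x_0,y)\omega=\gamma_0-sy_0^-\leqq0.$$

Since $(y-y_0)^t\gamma_0\ge\omega_0^tF(x_0,y)=O(s^2)$, we have $y^tG(x_0,y)\omega\ge s|y_0^-|^2-O(s^2)$. If $y_0^-\ne0$, normalizing $\omega$ would give a feasible point that contradicts efficiency.

Next, $\omega_0^tR$ is convex and has Hessian $-H$ at $y_0$. So it is positive away from $y_0$, grows quadratically near $y_0$, and tends to infinity at infinity. Also

$$\omega_0^tF(x_0,v)\le-\omega_0^tR(v)\qquad(v\geqq0).\tag{21}$$

Hence (H1)–(H3) hold for small $\rho$ and large $B$. Theorem 2 with $\varepsilon=0$ gives $E(v,\omega)=0$ and $G_0\omega\in\mathbb R_+G_0\omega_0$. By (21), $v=y_0$, and by independence $\omega=\omega_0$. Thus $(x_0,y_0,\omega_0)$ is feasible for (FD).

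Finally, for dual feasible $(u,v,\omega_0)$, inequality (3) gives $\omega_0^tF(x_0,v)\ge-\sum\omega_{0i}q_{0i}d_i(x_0,v)$, which is bounded below. By (21) these $v$ form a bounded set, so the coefficients $\omega_{0i}d_i(x_0,v)$ lie between two positive constants. Theorem 1, with $V_P=0$, then shows that $(x_0,y_0,\omega_0)$ is properly efficient for (FD) with $\omega=\omega_0$.

(ii) If $y_0>0$, the primal constraints force $G_0\omega_0=0$, so $r\le k-1$. Under the hypotheses of Theorem 2 the error is then at most $C\varepsilon^{1/2^k}$ for $\varepsilon\le1$, and by Theorem 3 this is the exact exponent for $k$ objectives. If only $y_0\geqq0$ is assumed, the rank may equal $k$. Our results then place the best exponent in terms of $k$ alone between $2^{-k-1}$ and $2^{-k}$, and we have not determined it.

(iii) Taking $d_i=1$ gives stability estimates for the pair of Weir and Mond [16], and taking $k=1$ gives them for the pair of Chandra, Craven and Mond [2], in each case under the assumptions of Section 3. Since $d_i=1$ in Theorem 3, the halving of the exponent already occurs for programs without ratios.
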